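# ON THE NEGATIVE EIGENVALUES OF THE SQUARE UNFOLDING OF CONVEX SUPERSYMMETRIC TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric higher-order power method is known to converge when the form induced by an even-order supersymmetric tensor is convex. The usual way of ensuring this is to require that the square matrix unfolding of the tensor be positive semidefinite. This paper asks how much of that requirement convexity itself imposes. For every even order $N=2L\ge4$ and every dimension $M$, all possible inertias of the unfolding are determined. A convex form that depends on all $M$ variables can have $p$ positive and $q$ negative eigenvalues if and only if $p\ge M$, $p+q\le\binom{M+L-1}{L}$, and $q\le\binom{p-M+L}{L}-2(p-M)-1$. If the Hessian is to be positive definite away from the origin, the first and last conditions are replaced by $p\ge2M-1$. Forms that attain the bound on $q$ with $q>0$ are shown to split into a form in $p-M+1$ variables and pure powers of the others. For $N=4$ the sharp bound on the size of the negative eigenvalues is found in each dimension, and it is less than half of the largest eigenvalue. No dimension-free bound of this kind exists for $N\ge6$. Finally, the a priori guarantee for the fourth-order initialization of Kofidis and Regalia is extended to all convex tensors at the cost of a factor $1/3$, which is the best dimension-free constant.

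**Key words.** supersymmetric tensors, convex forms, square matrix unfolding, catalecticant, inertia, rank-1 approximation

**AMS subject classifications.** 15A18, 15A69, 14N05, 52A41

## 1. Introduction

A real supersymmetric tensor $\mathcal T$ of order $N=2L$ and dimension $M$ can be viewed as a form,
$$g(u)=\sum_{i_1,\ldots,i_N}\mathcal T_{i_1,\ldots,i_N}u_{i_1}\cdots u_{i_N},$$
or as a symmetric $M^L\times M^L$ matrix $T$, its *square unfolding*. The two are related by $g(u)=(u^{\otimes L})^TTu^{\otimes L}$. Up to a scaling and the removal of repeated rows and columns, $T$ is the classical middle catalecticant of $g$.

Both views enter the work of Kofidis and Regalia [11] on best rank-1 approximation. Their convergence theorem for the symmetric higher-order power method (S-HOPM) assumes that $g$ is convex or concave, a property that the shifted method of [12] enforces artificially. Their performance bound for the initialization assumes more, namely, that $T$ is semidefinite. The stronger assumption is also the one that they verify in blind source separation (BSS), where it holds if the source kurtoses have a common sign. A footnote in [11] points out that the two assumptions coincide for $N=2$. This raises the question of what convexity implies for the spectrum of $T$ when $N>2$. In the BSS setting, how many sources of the opposite sign can a convex contrast tolerate?

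The earlier results known to us concern only whether negative eigenvalues occur. They do not occur for convex binary quartics, and they can occur for convex binary forms of every higher even degree; see Reznick [15], where the work of Dmitriev is also reviewed. They must occur for Blekherman's convex forms that are not sums of squares [2]. Without convexity, the sign patterns in power-sum representations of binary forms, and their relation to the inertia of $T$, are studied in [14]. The leading eigenvalues of $T$ for fourth moment tensors, which are semidefinite, are examined in [3]. Closest in spirit to the present work are the bounds of [8, 9] on the signatures of Hermitian polynomials that become squared norms after multiplication by a power of $\|z\|^2$.

The main result of this paper is a complete list of the inertias that are compatible with convexity, for all even $N\ge4$ and all $M$. For a quartic that depends on all of its variables, the numbers $p$ and $q$ of positive and negative eigenvalues are constrained by
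$$p\ge M,\qquad p+q\le\binom{M+1}{2},\qquad q\le\binom{p-M}{2},$$
and by nothing else. Thus convexity forces semidefiniteness when $p\le M+1$, while $2M-1$ positive eigenvalues allow all the remaining nontrivial ones to be negative. The proof uses supersymmetry to extend the Hessian inequality to complex directions. There it bounds the dimension of a tangent variety, and this in turn bounds the rank of $T$. We also determine how large the negative eigenvalues of a convex quartic can be, and we remove the semidefiniteness assumption from the initialization bound of [11], with the loss of a constant factor.

Section 2 collects the definitions and the facts to be used, and section 3 states the problem. The inertias are determined in section 4, and the extremal tensors are described in section 5. The size of the negative eigenvalues is the subject of section 6. Section 7 treats the initialization, and section 8 contains concluding remarks.

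**1.1. Notation.** Throughout, $N=2L$ with $L\ge2$. Tensors are denoted by calligraphic letters, and $\otimes$ and $\odot$ are the Kronecker and Khatri–Rao products. The symbol $\|\cdot\|$ stands for the Euclidean or Frobenius norm, and $\|\cdot\|_2$ for the spectral norm. The derivative in the direction $w$ is $\partial_w$. For a space $\Lambda$ of linear forms, $\mathrm{Sym}^j\Lambda$ is the span of the products of $j$ of its elements. The largest and smallest eigenvalues of $T$ are $\lambda_{\max}$ and $\lambda_{\min}$. Statements for concave forms follow on replacing $g$ by $-g$.

## 2. Basic definitions

Let $S_j$ be the space of real linear combinations of commutative products $x_1x_2\cdots x_j$ of vectors in $\mathbb R^M$. We identify such a product with the symmetrization of $x_1\otimes\cdots\otimes x_j$. The tensor acts as a linear functional on $S_N$,
$$\mathcal T(x_1\cdots x_N)=\sum_{i_1,\ldots,i_N}\mathcal T_{i_1,\ldots,i_N}(x_1)_{i_1}\cdots(x_N)_{i_N},$$
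and the same formula is used for complex vectors. The matrix $T$ vanishes on the orthogonal complement of $S_L$ in $\mathbb R^{M^L}$. On $S_L$ it represents the bilinear form
$$B(a,b)=a^TTb=\mathcal T(ab).$$

DEFINITION 1 (inertia). *The inertia of $\mathcal T$ is the pair $(p,q)$ of the numbers of positive and negative eigenvalues of $T$, counted with multiplicity.*

As the signature of $B$, the inertia is unaffected by invertible linear changes of variables. The rank $r=p+q$ is at most
$$D=\dim S_L=\binom{M+L-1}{L}.$$

DEFINITION 2 (convex tensor). *The tensor $\mathcal T$ is convex if $g$ is convex, that is, if $\mathcal T(u^{N-2}v^2)\ge0$ for all $u,v\in\mathbb R^M$. It is strongly convex if the inequality is strict whenever $u\ne0$ and $v\ne0$.*

DEFINITION 3 (nondegenerate tensor). *The tensor $\mathcal T$ is nondegenerate if there is no $v\ne0$ for which $\partial_vg$ vanishes identically.*

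Any nonzero tensor becomes nondegenerate, with the same inertia, once the redundant variables are dropped. The dimension is then the rank of its 1-mode unfolding.

DEFINITION 4 (eigenforms). *Let $T=\sum_{i=1}^r\mu_i\xi_i\xi_i^T$, with orthonormal $\xi_i\in S_L$ and with the $p$ positive eigenvalues listed first. The eigenforms of $\mathcal T$ are*
$$f_i(z)=|\mu_i|^{1/2}\,\xi_i^Tz^{\otimes L},\qquad z\in\mathbb C^M.$$
*We write $F=(f_1,\ldots,f_p)$ and $G=(f_{p+1},\ldots,f_r)$, and we denote by $U$ the complex span of the $f_i$.*

The eigenforms are linearly independent, so $\dim U=r$. Three standard facts of complex algebraic geometry will be needed [13].

- (A1) The Zariski closure of the image of a polynomial map $\mathbb C^m\to\mathbb C^n$ is irreducible and equals the Euclidean closure of the image. Its dimension is the maximal rank of the Jacobian.
- (A2) A projective algebraic set of dimension $d$ meets any intersection of $d$ hyperplanes. Its section by a general hyperplane has dimension $d-1$, and is empty if $d=0$.
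- (A3) If $d$ general hyperplanes meet such a set in a single point, then it has only one component of dimension $d$, and that component is a linear space.

## 3. Problem statement

We wish to know how many negative eigenvalues the unfolding of a convex tensor can have, and how large they can be. They already appear for ternary quartics.

*Example* 1. For $x\in\mathbb R^m$ and $y\in\mathbb R^n$, let
$$g_{m,n}(x,y)=\|x\|^4+6\|x\|^2\|y\|^2+\|y\|^4. \tag{3.1}$$
This equals $\phi(\|x\|,\|y\|)$, where $\phi(s,t)=\frac12[(s+t)^4+(s-t)^4]$. The function $\phi$ is convex, and it is nondecreasing in each variable for $s,t\ge0$. Hence $g_{m,n}$ is convex. For $m=1$ and $n=2$, the nonzero eigenvalues of $T$ are
$$\frac{7+\sqrt{73}}6,\quad 2,\quad 2,\quad \frac23,\quad \frac23,\quad \frac{7-\sqrt{73}}6,$$
so the inertia is $(5,1)$.

One restriction is elementary. The first assertion below is well known; see [15, Proposition 4.1].

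LEMMA 1 (a point with definite Hessian). *If $\mathcal T$ is convex and nondegenerate, then $g$ is positive definite and its Hessian is positive definite at some point $u_*$. In particular, $p\ge M$.*

*Proof.* An even convex function with $g(0)=0$ is nonnegative. If $g(v)=0$, then $0\le g(u+tv)\le\frac12g(2u)$ for all $u$ and all real $t$. A bounded polynomial is constant, so $\partial_vg=0$ and hence $v=0$.

Let $\mu>0$ be the minimum of $g$ on the unit sphere, attained at $u_*$. The form $g(u)-\mu\|u\|^N$ is nonnegative and vanishes at $u_*$. Therefore the Hessian of $g$ at $u_*$ dominates that of $\mu\|u\|^N$, which is positive definite. This means that $B$ is positive definite on the $M$-dimensional space $\{u_*^{L-1}v\}$. $\square$

## 4. The inertia of the matrix $T$

**4.1. Strongly convex case.** Convexity is a condition on real vectors. The following lemma shows that, for a supersymmetric tensor, it carries over to complex ones. A similar averaging, applied to $g$ rather than to its Hessian, appears in [5, Remark 3.3].

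LEMMA 2 (complex Hessian inequality). *If $\mathcal T$ is convex, then*
$$\|\partial_wF(z)\|^2-\|\partial_wG(z)\|^2=L^2\,\mathcal T(z^{L-1}\bar z^{L-1}w\bar w)\ge0\qquad\text{for all } z,w\in\mathbb C^M. \tag{4.1}$$
*If $\mathcal T$ is strongly convex, the inequality is strict for $z\ne0$, $w\ne0$.*

*Proof.* We have $\partial_wf_i(z)=L|\mu_i|^{1/2}\xi_i^T(z^{\otimes(L-1)}\otimes w)$, which gives the identity. For real $u$ and $w=a+\mathrm ib$,
$$\mathcal T(u^{N-2}w\bar w)=\mathcal T(u^{N-2}a^2)+\mathcal T(u^{N-2}b^2)\ge0.$$
Apply this to the real vector $u_\theta=e^{\mathrm i\theta}z+e^{-\mathrm i\theta}\bar z$ and average over $\theta$. Only the middle term of the binomial expansion survives:
$$\frac1{2\pi}\int_0^{2\pi}\mathcal T(u_\theta^{N-2}w\bar w)\,d\theta=\binom{N-2}{L-1}\mathcal T(z^{L-1}\bar z^{L-1}w\bar w).$$
This proves the inequality. If $z\ne0$, then $u_\theta\ne0$ for almost all $\theta$, which gives the strict version. $\square$

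THEOREM 1 (inertia of strongly convex tensors). *A strongly convex tensor of order $N\ge4$ and dimension $M$ with inertia $(p,q)$ exists if and only if*
$$p\ge2M-1\qquad\text{and}\qquad p+q\le D.$$

*Proof.* By Lemma 2, the $p$ components of $\partial_wF(z)$ have no common zero with $z\ne0$ and $w\ne0$. They are linear functions of $z^{\otimes(L-1)}\otimes w$. Since $L\ge2$, these products form a projective variety of dimension $2M-2$, and (A2) gives $p\ge2M-1$.

Conversely, choose $h_1,\ldots,h_D\in\mathbb R^M$ so that any $M$ of them are linearly independent and the $h_i^{\otimes L}$ are linearly independent. A general choice has both properties. Put
$$g(u)=\sum_{i=1}^p(h_i^Tu)^N-\varepsilon\sum_{i=p+1}^{p+q}(h_i^Tu)^N. \tag{4.2}$$
For $\varepsilon>0$ the inertia is $(p,q)$, by Sylvester's law. For $\varepsilon=0$ we have
$$\mathcal T(u^{N-2}v^2)=\sum_{i\le p}(h_i^Tu)^{N-2}(h_i^Tv)^2.$$
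If $u$ and $v$ are nonzero, at most $2M-2$ of these terms vanish, so the sum is positive. (This count is familiar from real phase retrieval [1].) By compactness of the unit sphere, strong convexity persists for small $\varepsilon>0$. $\square$

Full supersymmetry is essential here. For $N=4$ and even $M$, the multiplication of complex polynomials of degree less than $M/2$ is a symmetric bilinear map $\mathbb R^M\times\mathbb R^M\to\mathbb R^{2M-2}$ without zero divisors [10]. Its Gram matrix has the symmetries listed in [11, Theorem 7(i)] and is positive on every nonzero $u\otimes v$, yet its rank is only $2M-2$.

**4.2. General case.** When $p<2M-1$, inequality (4.1) restricts the negative eigenforms as well. To make use of this, we attach to a complex space $W$ of forms of degree $j\ge2$ on $\mathbb C^M$ the number
$$\delta(W)=\max_{w\in\mathbb C^M}\ \dim\{\nabla\varphi(w):\varphi\in W\}.$$

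LEMMA 3 (forms with few independent gradients). *If $\delta(W)\le k$, then $\dim W\le\binom{k+j-1}{j}$. If equality holds and $k\ge2$, then $W=\mathrm{Sym}^j\Lambda$ for a $k$-dimensional space $\Lambda$ of linear forms.*

*Proof.* We may assume $W\ne0$. Let $\Psi$ be the map whose components are a basis of $W$, and let $\delta=\delta(W)$. Choose $w$ at which $\Psi(w)\ne0$ and the Jacobian has rank $\delta$. By Euler's identity, $w$ is not in the kernel of this Jacobian. The kernel therefore has a complement $E$, of dimension $\delta$, that contains $w$.

By (A1), $\Psi(E)$ and $\Psi(\mathbb C^M)$ have the same Zariski closure. Thus every polynomial relation among elements of $W$ that holds on $E$ holds identically. In particular, restriction to $E$ is injective on $W$, and so $\dim W\le\binom{\delta+j-1}{j}\le\binom{k+j-1}{j}$.

In the case of equality, $\delta=k$, and $W$ has a basis $\{\varphi_\alpha\}$ that restricts to the monomials $x^\alpha$ of degree $j$ on $E$. Let $b_i$ be the basis element that restricts to $x_1^{j-1}x_i$. The relations $\varphi_\alpha b_1^{j-1}=b^\alpha$ hold on $E$, hence everywhere. Write $b_i=d\,\ell_i$, where $d$ is the greatest common divisor of the $b_i$. Then
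$$\varphi_\alpha=c\,\ell^\alpha,\qquad c=d^j/b_1^{j-1}.$$
Each $c\,\ell_i^j$ is a polynomial and the $\ell_i$ have no common factor, so $c$ is a polynomial. The $\ell_i$ are linearly independent forms of a common degree $e$, and $e\ge1$ because $k\ge2$. Since $\deg c+je=j$, we conclude that $e=1$ and that $c$ is constant. $\square$

For $z\in\mathbb C^M$, let $U_j(z)$ consist of those $f\in U$ for which $f(z+w)$ has no terms of degree less than $j$ in $w$. Let $W_j(z)$ be the space of the terms of degree $j$ of these polynomials. Then
$$\dim W_j(z)=\dim U_j(z)-\dim U_{j+1}(z),\qquad U_{L+1}(z)=0.$$
Each $U_j(z)$ is the kernel of a matrix that depends polynomially on $z$. Hence there is a nonempty Zariski open set $\Omega$ on which all these spaces have their minimal dimensions. The $W_j(z)$ are the fundamental forms of projective differential geometry, and the inclusion (4.4) below is their classical prolongation property [7].

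LEMMA 4 (convexity bounds the fundamental forms). *Let $\mathcal T$ be convex and nondegenerate, and let $z\in\Omega$. Then*
$$r=M+\sum_{j=2}^L\dim W_j(z), \tag{4.3}$$
*and $\delta(W_j(z))\le p-M$ for $2\le j\le L$.*

*Proof.* By Euler's identity, $U_2(z)$ is the kernel of the map $f\mapsto\nabla f(z)$ on $U$. At the point $u_*$ of Lemma 1, the identity in (4.1) shows that $\partial_wF(u_*)\ne0$ for every $w\ne0$. So this map has rank $M$ at $u_*$, and therefore at all points of $\Omega$. This proves (4.3).

Next consider the polynomial map
$$\Phi(z,w)=(\partial_wF(z),\partial_wG(z))\in\mathbb C^p\times\mathbb C^q.$$
Let $V$ be the Zariski closure of its image, which is a cone. By (A1) and (4.1), every $(a,b)\in V$ satisfies $\|b\|\le\|a\|$. The $p$ equations $a=0$ thus cut out only the origin of $V$, and (A2) yields $\dim V\le p$. Consequently the Jacobian of $\Phi$ has rank at most $p$ everywhere.

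The rank of this Jacobian at $(z,w)$ is the rank of the linear map
$$U\ni f\longmapsto(\nabla^2f(z)w,\ \nabla f(z)).$$
For $z\in\Omega$ it equals $M+\dim\{\nabla^2f(z)w:f\in U_2(z)\}$. The vector $\nabla^2f(z)w$ is the gradient at $w$ of the quadratic term of $f(z+w)$. Hence $\delta(W_2(z))\le p-M$.

Now let $j\ge3$. We claim that
$$\partial_yW_j(z)\subseteq W_{j-1}(z)\qquad\text{for all }y\in\mathbb C^M. \tag{4.4}$$
Take $f\in U_j(z)$, with term $\chi$ of degree $j$. The spaces $U_j(z+ty)$ have constant dimension near $t=0$, so there is a holomorphic family $f^{(t)}\in U_j(z+ty)$ with $f^{(0)}=f$. Let $\dot f\in U$ be its derivative at $t=0$. The polynomial $f^{(t)}(z+ty+w)$ has no terms of degree less than $j$ in $w$. Differentiating at $t=0$ shows that the same is true of
$$\dot f(z+w)+(\partial_yf)(z+w).$$
Thus $\dot f\in U_{j-1}(z)$, and its term of degree $j-1$ is $-\partial_y\chi$. This proves (4.4).

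Finally, fix $w$ and suppose that $\partial_y\varphi(w)=0$ for all $\varphi\in W_{j-1}(z)$. Given $\chi\in W_j(z)$, take $\varphi=\partial_w\chi$. Euler's identity gives $0=\partial_w\partial_y\chi(w)=(j-1)\partial_y\chi(w)$. So every $y$ that annihilates the gradients of $W_{j-1}(z)$ at $w$ also annihilates those of $W_j(z)$. It follows that $\delta(W_j(z))\le\delta(W_{j-1}(z))$, and induction on $j$ completes the proof. $\square$

THEOREM 2 (inertia of convex tensors). *A nondegenerate convex tensor of order $N=2L\ge4$ and dimension $M$ with inertia $(p,q)$ exists if and only if $k=p-M$ is nonnegative, $p+q\le D$, and*
$$q\le\binom{k+L}{L}-2k-1. \tag{4.5}$$
*Every such pair is attained by a combination of $p+q$ powers of real linear forms, with $p$ positive and $q$ negative coefficients.*

*Proof.* Lemma 1 gives $k\ge0$, and $p+q\le D$ always holds. By Lemmas 3 and 4,
$$k+q=r-M\le\sum_{j=2}^L\binom{k+j-1}{j}=\binom{k+L}{L}-k-1, \tag{4.6}$$
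which is (4.5).

For the converse, (4.2) covers the case $k\ge M-1$. Let $k\le M-2$. Then (4.5) says that the pair $(2k+1,q)$ satisfies the conditions of Theorem 1 in dimension $k+1$. Let $g_0$ be the corresponding form (4.2), and put
$$g(u)=g_0(u_1,\ldots,u_{k+1})+u_{k+2}^N+\cdots+u_M^N. \tag{4.7}$$
This form is convex and positive definite. Inertias add over disjoint sets of variables, so its inertia is $(2k+1+M-k-1,\,q)=(p,q)$. $\square$

For $L=2$ the right-hand side of (4.5) is $\binom k2$. Example 1 attains it, with $k=2$. For $M=L=2$, the theorem reduces to the semidefiniteness for convex binary quartics recalled in section 1.

COROLLARY 1 (sources of opposite sign). *Let $g(u)=\sum_{i=1}^K\kappa_i(h_i^Tu)^4$ be the fourth-order cumulant form of a mixture with $K_+$ positive and $K_-$ negative source cumulants $\kappa_i$, where $K=K_++K_-$. Assume that $H=[h_1,\ldots,h_K]$ has rank $M$ and that $H\odot H$ has rank $K$. If $g$ is convex, then*
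$$K_+\ge M\qquad\text{and}\qquad K_-\le\binom{K_+-M}{2}.$$
*Every such pair with $K\le\binom{M+1}2$ occurs for some mixture of this kind with convex $g$. In particular, when $K\le M+2$, the form $g$ is convex or concave if and only if all the $\kappa_i$ have the same sign.*

*Proof.* We have $T=(H\odot H)\,\mathrm{diag}(\kappa_i)\,(H\odot H)^T$, so the inertia is $(K_+,K_-)$. If $\partial_vg=0$, then $T(v\otimes v)=0$. This forces $H^Tv=0$ and hence $v=0$, so Theorem 2 applies. For the last assertion, a convex $g$ with $K_-\ge1$ must have $K_+\ge M+2$, and then $K\ge M+3$. $\square$

## 5. The extremal tensors

We now show that (4.7) is the only way to attain (4.5) with $q>0$. Let $A$ be the quotient of $S_L$ by the kernel of $B$, and let $[a]$ denote the class of $a$. The space $A$ has dimension $r$, and $B$ is nonsingular on it. We begin with the smallest value of $p$. Once $q=0$ is known, the proof is the flat extension argument of Curto and Fialkow [4].

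THEOREM 3 (fewest positive eigenvalues). *A nondegenerate convex tensor has $p=M$ if and only if $g$ is the sum of the $N$th powers of $M$ linearly independent real linear forms.*

*Proof.* Such a sum clearly has inertia $(M,0)$. Conversely, let $p=M$. Then $q=0$ by Theorem 2, so $A$ is a Euclidean space of dimension $M$. With $u=u_*$ from Lemma 1, the map $w\mapsto[u^{L-1}w]$ is an isomorphism from $\mathbb R^M$ onto $A$. Define operators $R_v$ on $A$, depending linearly on $v$, by
$$R_v[u^{L-1}w]=[u^{L-2}vw].$$
The identities
$$B(R_v[u^{L-1}w],[u^{L-1}y])=\mathcal T(u^{N-3}vwy),$$
$$B(R_v[u^{L-1}w],R_{v'}[u^{L-1}y])=\mathcal T(u^{N-4}vv'wy)$$
show that these operators are self-adjoint and commute.

Moreover, $R_v[ua]=[va]$ for every $a\in S_{L-1}$. Indeed, if $[ua]=[u^{L-1}w]$, then for all $y$,
$$B(va-u^{L-2}vw,\ u^{L-1}y)=B(ua-u^{L-1}w,\ u^{L-2}vy)=0.$$
It follows that $[v^L]=R_v^L[u^L]$. Take a common orthonormal eigenbasis, in which $R_v$ has eigenvalues $\ell_i(v)$ and $[u^L]$ has coordinates $c_i$. Then
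$$g(v)=B(v^L,v^L)=\sum_{i=1}^Mc_i^2\,\ell_i(v)^N.$$
By nondegeneracy, the $c_i$ are nonzero and the linear forms $\ell_i$ are independent. $\square$

THEOREM 4 (most negative eigenvalues). *Let $\mathcal T$ be convex and nondegenerate, and suppose that equality holds in (4.5) with $q>0$. Then $k\le M-1$, and an invertible real change of variables brings $g$ to the form (4.7), where $g_0$ is convex and has inertia $(2k+1,q)$.*

*Proof.* Since $q>0$, either $k\ge2$, or $k=1$ and $L\ge3$. We first show that $U$ contains all forms of degree $L$ in some $k+1$ real variables.

Equality in (4.6) gives $\dim W_j(z)=\binom{k+j-1}{j}$ for all $z\in\Omega$ and $2\le j\le L$. The term of degree $L$ of $f(z+w)$ is $f(w)$, so $W_L(z)=U_L(z)$. If $k\ge2$, Lemma 3 yields
$$U_L(z)=\mathrm{Sym}^L\Lambda(z),\qquad\dim\Lambda(z)=k. \tag{5.1}$$
If $k=1$ and $L\ge3$, then $W_L(z)$ is spanned by one form. By (4.4), its partial derivatives lie in the one-dimensional space $W_{L-1}(z)$. It is therefore a power of a linear form, and (5.1) holds again.

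Let $Z$ be the projective algebraic set of linear forms $\ell$ with $\ell^L\in U$. Such a power lies in $U_L(z)$ exactly when $\ell(z)=0$. By (5.1), the section of $Z$ by the general hyperplane $\{\ell:\ell(z)=0\}$ is the projectivization of $\Lambda(z)$, a linear space of dimension $k-1\ge0$. Hence $\dim Z=k$ by (A2). The section of $Z$ by $k$ general hyperplanes is finite, nonempty, and linear, so it is a single point. By (A3), $Z$ has a unique component of dimension $k$, and this is the projectivization of a $(k+1)$-dimensional space $\Lambda$. In particular, $k\le M-1$. Since $Z$ is invariant under complex conjugation, so is $\Lambda$, which therefore has a real basis. Thus $\mathrm{Sym}^L\Lambda\subseteq U$, with codimension
$$r-\binom{k+L}{L}=M-k-1=:n.$$

If $n=0$, there is nothing more to prove. Otherwise, let $Y\subset\mathbb R^M$ be the $n$-dimensional space on which $\Lambda$ vanishes, and let $J\subseteq A$ be the span of the classes $[ya]$ with $y\in Y$ and $a\in S_{L-1}$. By polarization, the real forms in $U$ are the linear functionals on $A$. Those in $\mathrm{Sym}^L\Lambda$ annihilate $J$, so $\dim J\le n$.

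The restriction of $g$ to $Y$ is convex and positive definite, so its unfolding has at least $n$ positive eigenvalues by Lemma 1. Products of $L$ vectors of $Y$ have their classes in $J$. It follows that $\dim J=n$ and that the restriction has inertia $(n,0)$. By Theorem 3, $Y$ has a basis $e_1,\ldots,e_n$ with $g(\sum t_ie_i)=\sum t_i^N$. The classes $[e_j^L]$ then form an orthonormal basis of $J$. Consequently,
$$\text{a class }[a]\in J\text{ is zero if }\mathcal T(a\,e_j^L)=0\text{ for all }j. \tag{5.2}$$

Let $X=\{x:\mathcal T(xe_i^{N-1})=0\text{ for all }i\}$, which is a complement of $Y$. We apply (5.2) three times.

1. For $i\ne j$ we have $[e_ie_j^{L-1}]=0$, because $\mathcal T$ vanishes on all mixed monomials in the $e_i$.
2. For $x\in X$ we have $[xe_i^{L-1}]=0$. Indeed, $\mathcal T(xe_i^{L-1}e_j^L)$ vanishes for $j=i$ by the definition of $X$, and for $j\ne i$ because the product contains the factor $e_ie_j^{L-1}$.
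3. For $x\in X$ and $a\in S_{L-2}$ we have $[xe_ia]=0$, because $xe_ia\,e_j^L$ contains the factor $xe_j^{L-1}$.

So $\mathcal T$ vanishes on every product with one factor from $X$ and one from $Y$. This gives $g(x+y)=g(x)+g(y)$ for $x\in X$ and $y\in Y$, which is (4.7). The inertia of $g_0$ follows by additivity. $\square$

## 6. Size of the negative eigenvalues

**6.1. Fourth order.** For $N=4$ we regard $B$ as a bilinear form on symmetric matrices, with $B(xx^T,yy^T)=\mathcal T(x^2y^2)$. If $\mathcal T$ is convex, then
$$0\le\mathcal T(x^2y^2)\le\sqrt{g(x)g(y)}. \tag{6.1}$$
The upper bound is El Khadir's generalized Cauchy–Schwarz inequality [5]. It follows from $\mathcal T((x-y)^2(x+y)^2)\ge0$ on rescaling $x$ and $y$. Put
$$c_m=\frac{3m}{m+2}.$$

LEMMA 5 (matrix form of (6.1)). *Let $\mathcal T$ be convex of order four, and let $P$ and $Q$ be positive semidefinite matrices of ranks at most $m\ge1$ and $n\ge1$. Then*
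$$0\le B(P,Q)\le\sqrt{c_mc_n\,B(P,P)\,B(Q,Q)}.$$

*Proof.* Write $P=CC^T$, where $C$ has $m$ columns. Let $x=\sqrt m\,C\theta$, with $\theta$ uniform on the unit sphere of $\mathbb R^m$. Then $\mathrm E\,xx^T=P$. The fourth moments of $\theta$ are
$$\mathrm E\,\theta_a\theta_b\theta_c\theta_d=\frac{\delta_{ab}\delta_{cd}+\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}}{m(m+2)},$$
so supersymmetry gives $\mathrm E\,g(x)=c_mB(P,P)$. Construct $y$ from $Q$ in the same way, independently of $x$. Then $B(P,Q)=\mathrm E\,\mathcal T(x^2y^2)$, and the claim follows from (6.1) and the Cauchy–Schwarz inequality. $\square$

The lower bound says that $T$ acts as a positive map on matrices. The Perron–Frobenius theory of such maps [6] gives $\lambda_{\min}\ge-\lambda_{\max}$. The upper bound improves this by more than a factor of two.

THEOREM 5 (smallest eigenvalue ($N=4$)). *Let $M\ge2$ and $\gamma=(c_{\lfloor M/2\rfloor}c_{\lceil M/2\rceil})^{1/2}$. Every convex tensor of order four and dimension $M$ satisfies*
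$$\lambda_{\min}\ge-\frac{\gamma-1}{\gamma+1}\,\lambda_{\max},$$
*and equality holds for some nonzero convex tensor. The constant is less than $1/2$ and tends to $1/2$ as $M\to\infty$.*

*Proof.* Let $X$ be symmetric with $\|X\|=1$, and let $X=P-Q$ be its decomposition into positive and negative parts. Put
$$s=B(P,P)+B(Q,Q),\qquad t=2B(P,Q).$$
The ranks of $P$ and $Q$ add up to at most $M$, and $\log c_m$ is increasing and concave in $m$. So Lemma 5 gives $0\le t\le\gamma s$. Since $\|P+Q\|=1$, we also have $s+t\le\lambda_{\max}$. Hence
$$B(X,X)=s-t\ge-\frac{\gamma-1}{\gamma+1}(s+t)\ge-\frac{\gamma-1}{\gamma+1}\lambda_{\max}.$$

For equality, take $m=\lfloor M/2\rfloor$, $n=\lceil M/2\rceil$, and the form $g_{m,n}(\alpha x,\beta y)$ from (3.1), with $\alpha^4=c_m/m$ and $\beta^4=c_n/n$. The matrices $\mathrm{diag}(I_m,0)/\sqrt m$ and $\mathrm{diag}(0,I_n)/\sqrt n$ span an invariant plane of $T$, on which $T$ is represented by
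$$\begin{bmatrix}1&\gamma\\ \gamma&1\end{bmatrix}.$$
On the traceless symmetric matrices in the two diagonal blocks, $T$ acts as $2/(m+2)$ and $2/(n+2)$, respectively. On the symmetric matrices with zero diagonal blocks, it acts as $6/\sqrt{(m+2)(n+2)}$. These three numbers lie in $(0,2]$, so $\lambda_{\max}=1+\gamma$ and $\lambda_{\min}=1-\gamma$. Finally, $1\le\gamma<3$, and $\gamma\to3$ as $M\to\infty$. $\square$

**6.2. Higher orders.** From order six onward, a negative eigenvalue can dominate the whole spectrum. The construction uses Blekherman's observation [2] that a form which is nearly constant on the sphere is convex.

THEOREM 6 (smallest eigenvalue ($N\ge6$)). *For each $L\ge3$ there is a constant $\eta_L>0$ such that, for all sufficiently large $M$, some strongly convex tensor of order $2L$ and dimension $M$ satisfies*
$$\lambda_{\min}\le-\eta_L\,M\,\lambda_{\max}.$$

*Proof.* All implied constants depend only on $L$. The spectral norm of a tensor is the maximum of its multilinear form over unit vectors. For an $n_1\times\cdots\times n_d$ array of independent standard Gaussian variables, with $d$ fixed, it is $O(\sqrt{n_1+\cdots+n_d})$ with probability tending to one [16].

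Apply this to a Gaussian array of order $L$ and dimension $M$, and to each of its matrix unfoldings. The bounds are preserved by symmetrization. The squared Frobenius norm of the symmetrized array is a $\chi^2$ variable with $D\ge M^L/L!$ degrees of freedom. After normalization we thus obtain, for large $M$, a unit vector $\pi\in S_L$ whose spectral norm $\sigma$ and $M^j\times M^{L-j}$ unfoldings $P_j$ satisfy
$$\sigma^2=O(M^{1-L}),\qquad\|P_j\|_2^2=O(M^{-1}),\quad1\le j\le L-1.$$
Define
$$g(u)=N\sigma^2\|u\|^N-(\pi^Tu^{\otimes L})^2.$$
For unit vectors $u$ and $v$, the tensor of $\|u\|^N$ takes a value of at least $1/(N-1)$ on $u^{N-2}v^2$. The tensor of $(\pi^Tu^{\otimes L})^2$ takes a value of modulus at most $\sigma^2$. So $g$ is strongly convex.

Let $a\in S_L$ be a unit vector, with unfoldings $A_j$. The tensor of $\|u\|^N$ is an average over the pairings of $N$ indices. A pairing with $i$ pairs inside each half contributes to $B(a,a)$ the squared norm of the $i$-fold trace of $a$, which is at most $M^i$. The unfolding of the first term of $g$ therefore has spectral norm at most
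$$N\sigma^2M^{\lfloor L/2\rfloor}=O(M^{1-\lceil L/2\rceil})=O(M^{-1}),$$
where $L\ge3$ has been used.

For the form $(\pi^Tu^{\otimes L})^2$, symmetrizing $\pi\otimes\pi$ shows that the quadratic form of its unfolding is
$$\binom{2L}{L}^{-1}\left[2(\pi^Ta)^2+\sum_{j=1}^{L-1}\binom Lj^2\mathrm{tr}\big((P_jA_j^T)^2\big)\right].$$
Each trace has modulus at most $\|P_jA_j^T\|^2\le\|P_j\|_2^2=O(M^{-1})$. Altogether,
$$T=-2\binom{2L}{L}^{-1}\pi\pi^T+E,\qquad\|E\|_2=O(M^{-1}).$$
Hence $0<\lambda_{\max}=O(M^{-1})$, while $\lambda_{\min}$ tends to $-2\binom{2L}{L}^{-1}$. $\square$

## 7. On the initialization of the S-HOPM

Let $N=4$. The initialization of [11] takes a unit eigenvector of $T$ for the eigenvalue $\lambda_1$ of largest modulus and reshapes it into a symmetric matrix $\Xi$. The starting point $u_0$ is a unit eigenvector of $\Xi$ for its eigenvalue $\varsigma_1$ of largest modulus. For positive semidefinite $T$, it is shown in [11, Theorem 8] that
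$$\lambda_1\varsigma_1^2\le g(u_0)\le\lambda_1. \tag{7.1}$$
Convexity alone does not imply the lower bound.

*Example* 1 *(continued).* Consider $g_{1,n}$. On the plane spanned by $\mathrm{diag}(1,0)$ and $\mathrm{diag}(0,I_n)/\sqrt n$, the matrix $T$ is represented by
$$\begin{bmatrix}1&\sqrt n\\ \sqrt n&(n+2)/3\end{bmatrix}.$$
For $n\ge2$, the other nonzero eigenvalues are $2$ and $2/3$, and $\lambda_1$ is the larger eigenvalue of this block. Its unit eigenvector $(a,b)$ satisfies $a=\sqrt n\,b/(\lambda_1-1)$, and $\Xi=\mathrm{diag}(a,\,bI_n/\sqrt n)$. Since $\lambda_1<n+1$, we have $\varsigma_1=a$ and $u_0=\pm(1,0,\ldots,0)^T$. Thus $g(u_0)=1$.

For $n=2$, however, $\lambda_1\varsigma_1^2\approx1.14$. As $n\to\infty$, we have $\lambda_1=n/3+O(1)$ and $b^2\to1$, so $\lambda_1\varsigma_1^2\to3$.

The loss is never worse than this.

THEOREM 7 (bounds on the initial value for convex tensors). *For every nonzero convex tensor of order four and dimension $M$, the eigenvalue $\lambda_1$ is positive, and every choice of $\Xi$ and $u_0$ as above satisfies*
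$$\frac{M+2}{3M}\,\lambda_1\varsigma_1^2\le g(u_0)\le\lambda_1.$$
*In particular, $g(u_0)\ge\frac13\lambda_1\varsigma_1^2$, and no constant larger than $1/3$ is valid for all $M$.*

*Proof.* The case $M=1$ is trivial. For $M\ge2$, Theorem 5 gives $\lambda_1=\lambda_{\max}>0$, and the upper bound is the Rayleigh bound. Let $\Xi=P-Q$ be the decomposition into positive and negative parts, and put $|\Xi|=P+Q$. By Lemma 5,
$$B(|\Xi|,|\Xi|)=\lambda_1+4B(P,Q)\ge\lambda_1.$$
Since $|\Xi|$ has unit norm, it too is an eigenmatrix of $T$ for $\lambda_1$. Also, $|\Xi|u_0=|\varsigma_1|u_0$. Lemma 5, with ranks $1$ and $M$, now gives
$$\lambda_1|\varsigma_1|=B(u_0u_0^T,|\Xi|)\le\sqrt{c_M\,g(u_0)\,\lambda_1},$$
which is the lower bound. The last assertion follows from Example 1. $\square$

For a convex tensor the S-HOPM never decreases $g$ [11], so the lower bound holds for all the subsequent iterates.

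## 8. Conclusions

The inertias of the square unfolding that are compatible with convexity, and with strong convexity, have been determined for every even order $N\ge4$ and every dimension. For a nondegenerate tensor, the number of negative eigenvalues is governed by the excess $p-M$. The restriction disappears at $p=2M-1$, which is also the value at which strong convexity becomes possible. In fourth-order BSS, under the rank assumptions of Corollary 1, a common sign of the kurtoses is necessary for convexity or concavity with up to $M+2$ sources. For large $M$, on the other hand, there are convex mixtures in which most sources have the opposite sign.

At order four the negative eigenvalues are always smaller in modulus than half of the dominant one. The a priori bound on the initialization then holds, up to a factor $1/3$, under the same hypothesis as the convergence theorem for the S-HOPM. At orders six and higher, the ratio $|\lambda_{\min}|/\lambda_{\max}$ can grow at least linearly with $M$. Its exact rate of growth has not been determined here.
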